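# Transversal Intersection for Multidifferentials: A Short Proof from Brouwer's Theorem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note gives a short proof of the transversal intersection theorem for multidifferentiable set-valued maps, the main result (Theorem 4.3.3) of H. J. Sussmann's paper [7]. The hypotheses and the conclusion are unchanged. The only nonelementary fact we use is the Brouwer Fixed Point Theorem, and no result of [7] is assumed. The chain rule of [7] is a separate matter and is not discussed.

The theorem concerns set-valued maps $F_i:X_i\to 2^Y$, $i=1,2$, between finite-dimensional spaces, having multidifferentials $\mathbf D_i$ at $(0,0)$ along closed convex cones $C_i$. Suppose that the families of cones $\mathbf D_1C_1$ and $\mathbf D_2C_2$ are strongly transversal, and that a closed set $C_2^*\subseteq C_2$ separates $0$ from the rest of $C_2$. Then there are arbitrarily small $x_1\in C_1$ and $x_2\in C_2^*$ for which $F_1(x_1)\cap F_2(x_2)$ contains an arbitrarily small nonzero point.

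A proof has to overcome two difficulties.

1. *The sets $\mathbf D_i$ need not be convex.* The $F_i$ are approximated by $C^1$ maps $H_i$ with derivatives near $\mathbf D_i$, but averaging these derivatives may destroy surjectivity. (The zero map, for instance, is the average of two rotations of the plane.) In [7] this is handled by a method of Ważewski [11], following ideas of S. Łojasiewicz Jr. Smooth solutions of the linearized equations are patched together with a partition of unity, the $H_i$ are smoothed to class $C^2$, and a differential equation is integrated. The result is an exact nonlinear right inverse.

2. *The set $C_2^*$ may be very thin.* In [7] it is reached by producing a connected set of solutions. This takes a set-valued extension of Browder's continuation theorem [2], proved there by means of Sard's theorem, a parity count on one-dimensional manifolds, and a study of limits of connected graphs.

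We construct neither a right inverse nor a connected set. The main point is that *one scalar inequality can do the work of the inverse*. Let $\mu$ be the linear functional in the definition of strong transversality. For $p$ in the unit ball of $Y$, consider
$$\Lambda_p(y_1,y_2)=\langle p,\,y_1-y_2\rangle+(1-\|p\|)\,\mu(y_2).$$
Strong transversality implies that the function $\Lambda_p(H_1(x_1),H_2(x_2))$ can be increased at a uniform rate by moving in $C_1\times C_2$. An explicit direction of increase is the projection of the gradient on this cone, so there is nothing to select or patch, and finitely many steps in that direction suffice. For $\|p\|=1$, the resulting inequality is the boundary condition that lets Brouwer's theorem solve $y_1=y_2$. At a solution, the same inequality shows that the solution is not zero. The requirement $x_2\in C_2^*$ becomes one more scalar equation in the same fixed point problem.

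Several ingredients have precedents. Moving along a field that depends on the derivatives of the $H_i$ comes from [7, 11], and deformation along a gradient field is a standard tool of critical point theory. The use of $\mu$ as an additional coordinate appears in the proof of Theorem 4.4 of Motta and Rampazzo [4], who follow Sussmann and treat classical differentials with no set $C_2^*$. Composing with a nearest-point projection before applying Brouwer's theorem is the usual argument for the Hartman–Stampacchia lemma [3]. Our additional scalar equation adapts the device by which Solan and Solan [6] derive Browder's theorem from Brouwer's (see also Amster [1, Remark 2.1]). Inserting their proof into [7] would remove Sard's theorem, but would leave the whole construction of the inverse in place. What we add is the replacement of that construction by ascent of the functionals $\Lambda_p$, which reduces the theorem to one fixed point problem. Open mapping and separation theorems for other generalized differentials can be found in [5, 8, 9, 10]. We make no claim about those theories.

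The definitions are recalled in §2, and two elementary lemmas are proved in §3. The theorem is proved in §4.1. In §4.2 we deduce the open mapping theorem and its directional version. The latter has to omit the vertex of the cone, and we show by an example that this small correction to [7] is necessary.

## 2 Multidifferentials and Transversality

*From now on, all linear spaces are real and finite-dimensional, and carry inner products. We write $B_X$ for the closed unit ball of $X$, $L(X,Y)$ for the space of linear maps from $X$ to $Y$, and $G(F)$ for the graph of a set-valued map $F$. Cones contain $0$. The definitions in this section are those of [7], and do not depend on the choice of norms.*

### 2.1 Regular Maps and Multidifferentials

**Definition 2.1.1** Let $K\subseteq X$ be nonempty and compact. A map $f:K\to 2^Y$ is *regular* if $G(f)$ is compact and there are continuous maps $g^k:K\to Y$ such that
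$$\lim_{k\to\infty}\ \sup_{x\in K}\ \operatorname{dist}\big((x,g^k(x)),\,G(f)\big)=0 .$$
We call $\{g^k\}$ an *approximating sequence* for $f$. □

Since $G(f)$ is compact, the limit condition is equivalent to the following one:

(R) *for any choice of points $x^k\in K$, every subsequence of $\{(x^k,g^k(x^k))\}$ has a further subsequence converging to a point of $G(f)$.*

In particular, the restriction of a regular map to a nonempty compact subset is regular.

**Definition 2.1.2** Let $F:X\to2^Y$, let $C$ be a closed convex cone in $X$, and let $\mathbf D\subseteq L(X,Y)$ be compact. We call $\mathbf D$ a *multidifferential of $F$ at $(0,0)$ along $C$*, and write $\mathbf D\in MD_C(F;0,0)$, if the following holds. For every neighborhood $\mathbf D'$ of $\mathbf D$ there are $\rho>0$ and $\Theta:\,]0,\rho]\to[0,\infty[$, with $\Theta(s)\to0$ as $s\downarrow0$, such that for every $\varepsilon>0$ one can find $f$ and $H$ with these properties:

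(M1) $f:C\cap\rho B_X\to2^Y$ is regular and $G(f)\subseteq G(F)$;

(M2) $H$ is a $Y$-valued $C^1$ map on a neighborhood of $C\cap\rho B_X$, with $H(0)=0$ and $DH(x)\in\mathbf D'$ for $x\in C\cap\rho B_X$;

(M3) $\|y-H(x)\|\le\varepsilon+\Theta(\|x\|)\|x\|$ for all $(x,y)\in G(f)$, the last term being $0$ when $x=0$.

The pair $(\rho,\Theta)$ is a *modulus* for $\mathbf D'$. The set $MD_C(F;\bar x,\bar y)$ is defined by translating $(\bar x,\bar y)$ to the origin. □

For example, let $F$ be single-valued and continuous on $C$ near $0$, with $F(x)=Lx+o(\|x\|)$ for a linear map $L$. Then $\{L\}\in MD_C(F;0,0)$, as one sees by taking $f=F$ and $H=L$.

### 2.2 Transversality and Separating Sets

**Definition 2.2.1** Two families $\mathbf C_1,\mathbf C_2$ of convex cones in $Y$ are *strongly transversal* if there is a nonzero linear functional $\mu$ on $Y$ such that, for all $\Gamma_1\in\mathbf C_1$ and $\Gamma_2\in\mathbf C_2$,

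(T1) $\Gamma_1-\Gamma_2=Y$;

(T2) $\mu(y)>0$ for some $y\in\Gamma_1\cap\Gamma_2$. □

We write $\mathbf DC$ for the family $\{DC:D\in\mathbf D\}$.

**Definition 2.2.2** A relatively closed subset $C^*$ of a convex cone $C$ *separates $0$ from the rest of $C$* if for every neighborhood $U$ of $0$ there is a neighborhood $V$ of $0$ such that every continuous path in $C$ that starts in $V$ and ends outside $U$ meets $C^*$. □

## 3 Two Elementary Lemmas

*In this section and the next, $\pi_K$ denotes the nearest-point projection on a nonempty closed convex set $K$.*

The map $\pi_K$ is continuous, and $\langle a-\pi_Ka,\,z-\pi_Ka\rangle\le0$ for all $z\in K$. If $K$ is a closed convex cone $C$, the choices $z=0$, $z=2\pi_Ca$ and $z=\pi_Ca+v$ give
$$\langle a,\pi_Ca\rangle=\|\pi_Ca\|^2,\qquad \langle a,v\rangle\le\langle\pi_Ca,v\rangle\quad\text{for } v\in C. \tag{3.0.1}$$
So $\pi_Ca\ne0$ whenever $\langle a,v\rangle>0$ for some $v\in C$.

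### 3.1 Ascent in a Cone

**Lemma 3.1.1** *Let $C$ be a closed convex cone in $X$, let $r,\sigma>0$, and put $K=C\cap rB_X$. Let $P$ be a compact metric space. For $p\in P$, let $h_p$ be a real $C^1$ function on a neighborhood of $K$ with $h_p(0)=0$. Suppose that $\nabla h_p(x)$ is jointly continuous on $P\times K$, and that $\|\pi_C\nabla h_p(x)\|>\sigma$ there. Then there is a continuous map $\xi:P\times[0,r]\to K$ such that*
$$\|\xi(p,s)\|\le s\qquad\text{and}\qquad h_p(\xi(p,s))\ge\sigma s .$$

*Proof.* The unit vector
$$u(p,x)=\frac{\pi_C\nabla h_p(x)}{\|\pi_C\nabla h_p(x)\|}$$
belongs to $C$ and is continuous on $P\times K$. By (3.0.1), $\langle\nabla h_p(x),u(p,x)\rangle>\sigma$. By compactness and uniform continuity, there is a positive integer $N$ such that
$$\langle\nabla h_p(x'),u(p,x)\rangle\ge\sigma\quad\text{if } p\in P,\ \ x,x'\in K,\ \ \|x-x'\|\le r/N .$$
Define
$$z_0=0,\qquad z_{j+1}=z_j+\frac sN\,u(p,z_j)\quad(0\le j<N).$$
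By induction, $z_j$ lies in $C$, satisfies $\|z_j\|\le js/N$, and is continuous in $(p,s)$. The segment from $z_j$ to $z_{j+1}$ lies in $K$, so the mean value theorem gives $h_p(z_{j+1})-h_p(z_j)\ge\sigma s/N$. Take $\xi(p,s)=z_N$. □

### 3.2 An Equation for the Separating Set

**Lemma 3.2.1** *Suppose that $C^*$ separates $0$ from the rest of a convex cone $C\subseteq X$, and let $R>0$. Then there are $\alpha>0$ and a continuous function $\varphi:C\to\mathbb R$, with zero set $C^*$, such that*
$$\varphi(x)\le0\ \text{ if }\|x\|\le\alpha,\qquad\varphi(x)\ge0\ \text{ if }\|x\|\ge R .$$

*Proof.* Apply Definition 2.2.2 with $U=\{x:\|x\|<R\}$, and choose $\alpha>0$ with $\alpha B_X\subseteq V$. Let $A$ be the union of the path components of $C\setminus C^*$ that meet $\alpha B_X$. Then $A\subseteq U$.

Put $d(x)=\min\{1,\operatorname{dist}(x,C^*)\}$, and let $\varphi=-d$ on $A$ and $\varphi=d$ on $C\setminus A$. The zero set and the signs are as required. At points of $C^*$ the function $\varphi$ is continuous because $|\varphi|=d$. Any other point has a convex neighborhood in $C$ that misses $C^*$. This neighborhood is either contained in $A$ or disjoint from it, so $\varphi$ is continuous there as well. □

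## 4 The Main Theorems

*We use the Brouwer Fixed Point Theorem in the following form: a continuous map from a nonempty compact convex subset of a finite-dimensional space into itself has a fixed point.*

### 4.1 The Transversal Intersection Theorem

**Theorem 4.1.1** (Sussmann [7, Theorem 4.3.3]) *Let $X_1,X_2,Y$ be finite-dimensional real linear spaces, and let $\bar y\in Y$. For $i=1,2$, let $U_i$ be a neighborhood of $\bar x_i\in X_i$, let $C_i$ be a closed convex cone in $X_i$, let $F_i:X_i\to2^Y$, and let $\mathbf D_i\in MD_{C_i}(F_i;\bar x_i,\bar y)$. Assume that $\mathbf D_1C_1$ and $\mathbf D_2C_2$ are strongly transversal, and that the relatively closed set $C_2^*\subseteq C_2$ separates $0$ from the rest of $C_2$. Then*
$$F_1\big(U_1\cap(\bar x_1+C_1)\big)\ \cap\ F_2\big(U_2\cap(\bar x_2+C_2^*)\big)$$
*contains a sequence of points different from $\bar y$ and converging to $\bar y$.*

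*Proof.* Translate so that $\bar x_1,\bar x_2,\bar y$ are zero, and scale the functional $\mu$ of Definition 2.2.1 so that $\|\mu\|=1$. Write $X=X_1\times X_2$, $C=C_1\times C_2$ and $B=B_Y$. For $p\in B$, put
$$\Lambda_p(y_1,y_2)=\langle p,\,y_1-y_2\rangle+(1-\|p\|)\,\mu(y_2).$$
This is linear in $(y_1,y_2)$, and
$$|\Lambda_p(y_1,y_2)|\le\|y_1\|+\|y_2\|. \tag{4.1.1}$$

*Step 1: a uniform rate of ascent.* For $D_i\in L(X_i,Y)$, let $a(p,D_1,D_2)\in X$ be the gradient of the linear function
$$(v_1,v_2)\mapsto\Lambda_p(D_1v_1,D_2v_2).$$
When $D_1\in\mathbf D_1$ and $D_2\in\mathbf D_2$, this function is positive somewhere on $C$. Indeed, if $\|p\|=1$, use (T1) to solve $D_1v_1-D_2v_2=p$. If $\|p\|<1$, use (T2) to solve $D_1v_1=D_2v_2$ with $\mu(D_2v_2)>0$.

By (3.0.1), the continuous function $\|\pi_Ca\|$ is therefore positive on the compact set $B\times\mathbf D_1\times\mathbf D_2$. So there are $\delta>0$ and compact neighborhoods $\mathbf D_i'$ of the $\mathbf D_i$ such that
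$$\|\pi_Ca\|>4\delta\quad\text{on } B\times\mathbf D_1'\times\mathbf D_2'. \tag{4.1.2}$$
Let $M>0$ bound the norms of the members of $\mathbf D_2'$, and let $(\rho_i,\Theta_i)$ be a modulus for $\mathbf D_i'$.

Fix any $r>0$ so small that $r\le\rho_i$, $\ rB_{X_i}\subseteq U_i$, and $\Theta_i\le\delta/2$ on $]0,r]$, for $i=1,2$. Put $K_i=C_i\cap rB_{X_i}$. Since $\delta$ and $M$ do not depend on $r$, it suffices to find
$$y\in F_1(K_1)\cap F_2(K_2\cap C_2^*)\quad\text{with}\quad0<\|y\|\le(M+\delta)r. \tag{4.1.3}$$

*Step 2: the scalar inequality.* Apply Lemma 3.2.1 to $C_2^*$ with $R=\delta r/M$, obtaining $\varphi$ and $\alpha$. We may decrease $\alpha$ so that $\alpha<r$. Choose $f_i,H_i$ satisfying (M1)–(M3) with $\varepsilon=\delta\alpha/4$, and let $\{g_i^k\}$ be an approximating sequence for $f_i$. For all large $k$,
$$\|g_i^k(x)-H_i(x)\|<\frac\delta2\,(\alpha+\|x\|)\quad\text{for } x\in K_i,\ \ i=1,2. \tag{4.1.4}$$
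Otherwise (R) would give $(x,y)\in G(f_i)$ with $x\in K_i$ and $\|y-H_i(x)\|\ge\frac\delta2(\alpha+\|x\|)$, contrary to (M3).

The function $h_p(x_1,x_2)=\Lambda_p(H_1(x_1),H_2(x_2))$ has gradient $a(p,DH_1(x_1),DH_2(x_2))$. By (M2) and (4.1.2), Lemma 3.1.1 applies with $P=B$ and $\sigma=4\delta$. Let $\xi=(\xi_1,\xi_2)$ be the map it provides.

Fix $k$ for which (4.1.4) holds, and put $\eta_i=g_i^k\circ\xi_i$. For $(p,s)\in B\times[\alpha,r]$ we have $\|\xi_i\|\le s$ and $\alpha\le s$, so
$$\|\eta_i-H_i(\xi_i)\|\le\delta s. \tag{4.1.5}$$
Since $h_p(\xi)\ge4\delta s$, it follows from (4.1.1) that
$$\Lambda_p(\eta_1,\eta_2)\ge2\delta s. \tag{4.1.6}$$

*Step 3: the fixed point.* By Brouwer's theorem, the continuous map
$$(p,s)\ \mapsto\ \Big(\pi_B\big(p-\eta_1(p,s)+\eta_2(p,s)\big),\ \ \pi_{[\alpha,r]}\big(s-\varphi(\xi_2(p,s))\big)\Big)$$
from $B\times[\alpha,r]$ to itself has a fixed point $(p,s)$. We evaluate $\xi_i$ and $\eta_i$ at this point.

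Suppose that $\eta_1\neq\eta_2$. Then $p$ is the projection on $B$ of the different point $p-\eta_1+\eta_2$. Hence $\|p\|=1$ and $\eta_2-\eta_1=tp$ for some $t>0$. This gives $\Lambda_p(\eta_1,\eta_2)=-t<0$, contradicting (4.1.6).

So $\eta_1$ and $\eta_2$ have a common value $\eta$, and (4.1.6) reads $(1-\|p\|)\mu(\eta)\ge2\delta s$. Also $\|H_2(\xi_2)\|\le M\|\xi_2\|$, by (M2) and the convexity of $K_2$. Together with (4.1.5), this yields
$$2\delta s\ \le\ \|\eta\|\ \le\ M\|\xi_2\|+\delta s. \tag{4.1.7}$$
In particular, $\delta s/M\le\|\xi_2\|\le s$.

If $\varphi(\xi_2)>0$, the second fixed point equation forces $s=\alpha$, so $\|\xi_2\|\le\alpha$. If $\varphi(\xi_2)<0$, it forces $s=r$, so $\|\xi_2\|\ge R$. Both cases contradict the sign conditions of Lemma 3.2.1. Therefore $\varphi(\xi_2)=0$, that is, $\xi_2\in C_2^*$.

*Step 4: passage to the limit.* For every large $k$ we have found $x_1^k\in K_1$ and $x_2^k\in K_2\cap C_2^*$ such that $g_1^k(x_1^k)=g_2^k(x_2^k)$. By (4.1.7), this common value $y^k$ satisfies
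$$2\delta\alpha\le\|y^k\|\le(M+\delta)r .$$
Applying (R) twice, we get a subsequence along which $(x_i^k,y^k)\to(x_i,y)\in G(f_i)\subseteq G(F_i)$ for $i=1,2$. The sets $K_1$ and $K_2\cap C_2^*$ are closed, and $\alpha$ does not depend on $k$. So $y$ satisfies (4.1.3). □

**Remark 4.1.2** Both parts of strong transversality are also used in the proof in [7], and (T2) cannot be dropped. The two coordinate axes of the plane satisfy (T1), but meet only at the origin. □

### 4.2 The Open Mapping Theorem

As in [7, §4.4], openness follows by intersecting with a curve through a sequence of omitted values. We add one coordinate, which allows all directions $v$, including $v=0$, to be treated together.

**Theorem 4.2.1** *Let $X,Y$ be finite-dimensional real linear spaces, let $F:X\to2^Y$, and let $C$ be a closed convex cone in $X$. Let $\mathbf D\in MD_C(F;\bar x,\bar y)$, and suppose that $v\in\operatorname{Int}_Y(DC)$ for every $D\in\mathbf D$. Then for every neighborhood $U$ of $\bar x$ there is $\beta>0$ such that*
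$$\bar y+tw\in F\big(U\cap(\bar x+C)\big)\quad\text{whenever } 0<t\le\beta\text{ and }\|w-v\|\le\beta .$$
*In particular, if $DC=Y$ for every $D\in\mathbf D$, then $F(U\cap(\bar x+C))$ is a neighborhood of $\bar y$.*

*Proof.* Take $\bar x=0$ and $\bar y=0$. If the first assertion fails, there are a strictly decreasing sequence $t_j\to0$ and vectors $w_j\to v$ with $t_jw_j\notin F(U\cap C)$. Linear interpolation gives a continuous map $w:[0,\infty[\,\to Y$ with $w(t_j)=w_j$ and $w(0)=v$. Define maps with target $Y\times\mathbb R$ by
$$F_1(x,t)=F(x)\times\{t\}\ \text{ on } C_1=C\times\mathbb R,\qquad F_2(t)=\{(t\,w(t),t)\}\ \text{ on } C_2=[0,\infty[ .$$

The set $\{D\times\mathrm{id}:D\in\mathbf D\}$ is a multidifferential of $F_1$ at the origin along $C_1$. To see this, use $f\times\mathrm{id}$ and $H\times\mathrm{id}$ in Definition 2.1.2, decrease $\rho$ so that $\Theta$ is bounded, and replace $\Theta(s)$ by $\sup_{0<s'\le s}\Theta(s')$. By the example after that definition, $F_2$ has the multidifferential consisting of the single map $t\mapsto(tv,t)$.

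The corresponding cones are $DC\times\mathbb R$ and the ray through $(v,1)$. Condition (T1) holds because the cone $DC-[0,\infty[\,v$ contains a neighborhood of $0$, and so equals $Y$. Condition (T2) holds with $\mu(y,t)=t$, since $(v,1)$ lies in both cones. By the intermediate value theorem, $C_2^*=\{0,t_1,t_2,\dots\}$ separates $0$ from the rest of $C_2$.

Theorem 4.1.1 now gives a nonzero point of $F_2(C_2^*)$ that lies in $F(U\cap C)\times\mathbb R$. This point is $(t_jw_j,t_j)$ for some $j$, a contradiction. The last assertion is the case $v=0$. □

**Remark 4.2.2** Suppose that $v\ne0$, and take $\beta<\|v\|$. Then $\Gamma=\{tw:t\ge0,\ \|w-v\|\le\beta\}$ is a closed convex cone with $v$ in its interior. By the theorem, the image contains every point of $\bar y+\Gamma$ near $\bar y$, except possibly $\bar y$ itself. When $\bar y\in F(\bar x)$, this is the full conclusion of [7, Theorem 4.4.1].

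That statement includes the vertex $\bar y$ in all cases, but the vertex can be missed. Let $X=Y=\mathbb R$, $C=[0,\infty[$, $v=1$ and $F(x)=\,]x,\infty[$. The choices $f(x)=x+\varepsilon$ and $H(x)=x$ show that $\{1\}\in MD_C(F;0,0)$, and yet $0\notin F(C)$. The vertex is omitted in the same way in the directional theorem for approximate generalized differential quotients (cf. [5, Theorem 2.1]). □

## References

[1] Amster, P. (2021), "On a theorem by Browder and its application to nonlinear boundary value problems," arXiv:2112.12803.

[2] Browder, F. E. (1960), "On continuity of fixed points under deformations of continuous mappings," *Summa Brasil. Math. 4*, 183-191.

[3] Hartman, P., and G. Stampacchia (1966), "On some non-linear elliptic differential-functional equations," *Acta Math. 115*, 271-310.

[4] Motta, M., and F. Rampazzo (2023), "An Abstract Maximum Principle for constrained minimum problems," arXiv:2310.09845.

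[5] Palladino, M., and F. Rampazzo (2019), "A geometrically based criterion to avoid infimum-gaps in Optimal Control," arXiv:1909.05385.

[6] Solan, E., and O. N. Solan (2021), "Browder's Theorem through Brouwer's Fixed Point Theorem," arXiv:2107.02428.

[7] Sussmann, H. J. (1998), "Multidifferential calculus: chain rule, open mapping and transversal intersection theorems," in *Optimal Control: Theory, Algorithms, and Applications*, W. W. Hager and P. M. Pardalos Eds., Kluwer, Dordrecht.

[8] Sussmann, H. J. (2002), "Path-integral generalized differentials," in *Proc. 41st IEEE Conference on Decision and Control*, Las Vegas, NV.

[9] Sussmann, H. J. (2007), "Set separation, approximating multicones, and the Lipschitz maximum principle," *J. Differential Equations 243*.

[10] Sussmann, H. J. (2008), "Generalized differentials, variational generators, and the maximum principle with state constraints," in *Nonlinear and Optimal Control Theory*, Lecture Notes in Math. 1932, Springer, Berlin.

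[11] Ważewski, T. (1947), "Sur l'évaluation du domaine d'existence des fonctions implicites réelles ou complexes," *Ann. Soc. Polon. Math. 20*.
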